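# Sharp saturation bounds for multi-parameter Tikhonov regularization with orthogonal blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer and Pereverzev proposed a Tikhonov scheme with one parameter for each of $M+1$ blocks of singular vectors, and expected that it can avoid saturation. We determine how far this is true, admitting arbitrary mutually orthogonal subspaces as blocks.

Let the singular values decay polynomially, let the noise be bounded by $\delta$, and let the discretization be sufficiently fine. Suppose that the blocks may depend on $\delta$, but not on the data or the smoothness. For fixed $M$ and the best blocks, the largest loss against the optimal rate on Hölder source sets of radius one has the exact order $\delta^{-\ell_M}$, where

$$\ell_M=\frac1{3\kappa_M^2},\qquad \kappa_0=1,\qquad \kappa_{n+1}=\kappa_n+\frac1{\kappa_n}.$$

This holds even if the parameters are chosen with knowledge of the solution. A bounded loss requires, and is achieved with, an order of $\log(1/\delta)$ blocks.

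For blocks that do not depend on the noise level we find the sharp order of the loss for each Hölder exponent. This includes white noise if the decay exponent exceeds $1/2$. For a priori parameters and bounded noise it needs no decay assumption.

**AMS-Classification:** Primary 65J20; Secondary 47A52, 62G20

**Keywords:** Multi-Parameter Regularization, Saturation, Lower Bounds, Balancing Principle

## 1 Introduction

Consider a linear ill-posed equation with a compact operator $A$, observed through $m$ noisy linear functionals. As in [BP05] we write the discretized observations as

$$y=Bx+\xi,\qquad B=P_mA,$$

and regard $B$ as a bijection between real Hilbert spaces $\mathcal X_m$ and $\mathcal Y_m$ of dimension $m$. Let $B\varphi_i=s_i\psi_i$, $s_1\ge\dots\ge s_m>0$, be its singular value decomposition. We put

$$H=B^*B,\qquad t_i=s_i^2,\qquad V_d=\operatorname{span}\{\varphi_1,\dots,\varphi_d\}.$$

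A *decomposition* $\mathcal S=(S_0,\dots,S_M)$ consists of orthogonal projections in $\mathcal X_m$ with $\sum_nS_n=I$. We call them blocks, and some of them may be zero. For $\vec\alpha\in[0,\infty)^{M+1}$ let $x_{\vec\alpha}$ minimize

$$\|Bu-y\|^2+\sum_{n=0}^M\alpha_n\|S_nu\|^2$$

over $u\in\mathcal X_m$. Equivalently,

$$(H+D)x_{\vec\alpha}=B^*y,\qquad D=\sum_{n=0}^M\alpha_nS_n. \tag{1}$$

The decomposition is *spectral* if $S_n$ projects onto $\operatorname{span}\{\varphi_i:i\in I_n\}$ for a partition $I_0,\dots,I_M$ of the indices. In this case $Q_n$ denotes the projection onto $\operatorname{span}\{\psi_i:i\in I_n\}$.

Bauer and Pereverzev [BP05] use spectral decompositions to exploit rough information on the noise covariance. This information gives bounds $\|Q_n\xi\|\le\delta_n$, and they choose each $\alpha_n$ by the balancing principle. Put $\delta^2=\sum_n\delta_n^2$. For $x=H^\mu v$ with $\|v\|\le\varrho$ and $0<\mu\le1$, their error bound is a constant multiple of

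$$\varrho^{1-r}\delta^{r},\qquad r=r(\mu)=\frac{2\mu}{2\mu+1}. \tag{2}$$

Spectral cut-off attains (2) for all $\mu$. At the end of their Section 2 they express the expectation that their scheme, too, is free of saturation, at least in special situations.

For one parameter the answer is classical. Tikhonov regularization cannot improve on $\delta^{2/3}$, even with the best parameter for each data set [Gro84], [Neu97]. General one-parameter filters are treated in [Mat04] and [HST11]. Schemes with several parameters are studied in [BRZRS03], with multiscale blocks in [CLXY08], and with spectral windows in [CEO11]. It is also known that filters which are constant on geometrically growing blocks adapt to smoothness [CT02]. We know of no earlier lower bound which says how much of the saturation a given number of blocks must leave.

The objective of this paper is to prove such bounds and to match them. From now on $\mu>1$ and, by homogeneity, $\varrho=1$. Let $\mathcal A_\mu=\{H^\mu v:\|v\|\le1\}$ and define

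$$e^{\rm pr}_\mu(\mathcal S,\delta)=\inf_{\vec\alpha}\sup_{x\in\mathcal A_\mu,\ \|\xi\|\le\delta}\|x_{\vec\alpha}-x\|,\qquad
e^{\rm or}_\mu(\mathcal S,\delta)=\sup_{x\in\mathcal A_\mu,\ \|\xi\|\le\delta}\ \inf_{\vec\alpha}\|x_{\vec\alpha}-x\|.$$

The first quantity is the error of the best a priori choice. The second is the error of an oracle that knows $x$ and $\xi$, so it is a lower bound for every parameter choice rule. Values $\alpha_n=\infty$ are limits and change neither quantity.

The loss against (2) can be measured in two ways. For $*\in\{\rm pr,or\}$ let

$$\Lambda^*_\mu(\mathcal S)=\sup_{\delta>0}\frac{e^*_\mu(\mathcal S,\delta)}{\delta^{r(\mu)}},\qquad
\mathcal L^*(\mathcal S,\delta)=\sup_{\mu>1}\frac{e^*_\mu(\mathcal S,\delta)}{\delta^{r(\mu)}}.$$

Thus $\Lambda^*_\mu$ is the best constant with which (2) extends to the exponent $\mu$. The quantity $\mathcal L^*$ is the relevant one if the blocks are designed for a known noise level and an unknown smoothness. Taking $x=t_1^\mu\varphi_1$ and $\xi=-Bx$ gives $y=0$, and hence

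$$\Lambda_\mu^{\rm pr}(\mathcal S)\ge\Lambda_\mu^{\rm or}(\mathcal S)\ge1. \tag{3}$$

Some results assume polynomial decay: for some $b>0$ and $\gamma\ge1$,

$$t_1=1,\qquad \gamma^{-1}i^{-2b}\le t_i\le\gamma i^{-2b},\quad i=1,\dots,m. \tag{4}$$

Section 2 settles the spectral case for every operator and discusses the parameter choice. Section 3 shows, again for every operator, that no decomposition beats the best spectral one by more than a factor $10$ in $\Lambda^{\rm pr}_\mu$. Section 4 treats the oracle under (4). It ends with the main result, Theorem 4.5, which gives the exponents

$$\ell_0=\tfrac13,\qquad \ell_1=\tfrac1{12},\qquad \ell_2=\tfrac4{75},\qquad \ell_3=\tfrac{100}{2523},\qquad\dots,\qquad \ell_M\sim\tfrac1{6M}.$$

The first of them is the classical gap between $\delta^{2/3}$ and $\delta$.

## 2 Spectral blocks

In this section $\mathcal S$ is spectral and empty blocks are ignored. Let $\underline t_n$ and $\overline t_n$ be the smallest and the largest $t_i$ with $i\in I_n$. We put

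$$\Gamma(\mathcal S)=\max_n\frac{\overline t_n}{\underline t_n},\qquad \beta=\frac{\mu-1}{2\mu+1}.$$

For a threshold $a>0$ consider the parameters

$$\alpha_n(a)=\begin{cases}0,&\underline t_n\ge a,\\ a,&\underline t_n<a,\end{cases} \tag{5}$$

and let $\Psi_n(a)=\alpha_n(a)\,\overline t_n^{\,\mu-1}$ and $\Psi(a)=\max_n\Psi_n(a)$.

**Lemma 2.1**

*For all $a>0$ we have*

$$e^{\rm pr}_\mu(\mathcal S,\delta)\le\Psi(a)+\frac{\delta}{\sqrt a},\qquad \Psi(a)\le\Gamma(\mathcal S)^{\mu-1}a^\mu .$$

*Proof.* For $i\in I_n$ the choice (5) gives

$$\frac{\alpha_nt_i^\mu}{t_i+\alpha_n}\le\Psi_n(a),\qquad \frac{s_i}{t_i+\alpha_n}\le\frac{s_i}{\max\{t_i,a\}}\le\frac1{\sqrt a}. \tag{6}$$

These inequalities bound the bias and the propagated noise. If $\alpha_n(a)\ne0$, then $\overline t_n\le\Gamma(\mathcal S)a$, which proves the second claim. ∎

Together with the usual test on two singular vectors, this determines the loss up to a factor $4$.

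**Theorem 2.2**

*For every $B$, every spectral decomposition and every $\mu>1$,*

$$\tfrac12\,\Gamma(\mathcal S)^\beta\le\Lambda^{\rm or}_\mu(\mathcal S)\le\Lambda^{\rm pr}_\mu(\mathcal S)\le2\,\Gamma(\mathcal S)^\beta .$$

*Proof.* Write $\Gamma=\Gamma(\mathcal S)$. The upper bound is Lemma 2.1 with $a^{\mu+1/2}=\delta\Gamma^{1-\mu}$.

For the lower bound we may assume $\Gamma>1$, by (3). Choose $l,d\in I_n$ with $t_l/t_d=\Gamma$, and put

$$x=t_l^\mu\varphi_l,\qquad \xi=\pm\delta\psi_d,\qquad \delta=t_l^{\mu-1}t_d^{3/2}.$$

If $\alpha_n\ge t_d$, the error in the direction $\varphi_l$ is at least $\frac12t_l^{\mu-1}t_d$. If $\alpha_n\le t_d$, the error in the direction $\varphi_d$ is at least $\delta/(2\sqrt{t_d})$. Both numbers equal $\frac12\Gamma^\beta\delta^r$. ∎

The parameter choice of [BP05] does not realize the upper bound. Let $x^n_\alpha$ denote $S_nx_{\vec\alpha}$ for $\alpha_n=\alpha$. Their rule selects the largest $\alpha$ in the grid $\{\delta_n^2q^i:0\le i\le T\}$, $q>1$, such that

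$$\|x^n_\alpha-x^n_{\alpha'}\|\le\frac{2\delta_n}{\sqrt{\alpha'}}\quad\text{for all grid points }\alpha'\le\alpha. \tag{7}$$

**Proposition 2.3**

*Fix $B$, $q$, a spectral decomposition, and $x$ with $S_nx\ne0$. Let $\delta_n\to0$, with the largest grid point bounded away from zero. Then, uniformly in $\|Q_n\xi\|\le\delta_n$, the error under the rule (7) is at least*

$$(1-o(1))\,\frac{(2\underline t_n)^{2/3}\|S_nx\|^{1/3}}{q\,\overline t_n}\;\delta_n^{2/3}.$$

*Proof.* Let $z=S_nB^{-1}y$, so that $\|z-S_nx\|\le\delta_n\underline t_n^{-1/2}$. Put $\bar\alpha=(2\delta_n\underline t_n/\|z\|)^{2/3}$. For $\alpha'\le\alpha\le\bar\alpha$,

$$\|x^n_\alpha-x^n_{\alpha'}\|\le\frac{\bar\alpha\|z\|}{\underline t_n}=\frac{2\delta_n}{\sqrt{\bar\alpha}}\le\frac{2\delta_n}{\sqrt{\alpha'}} .$$

For small $\delta_n$ the number $\bar\alpha$ lies between the ends of the grid, so the selected parameter is at least $\bar\alpha/q$. The error is therefore at least

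$$\|z\|\,\frac{\bar\alpha/q}{\overline t_n+\bar\alpha/q}-\delta_n\underline t_n^{-1/2}.\qquad∎$$

Thus (7) saturates even if each block is a single singular vector. The cause is that $\delta_n/(2\sqrt\alpha)$ overestimates the propagated noise when $\alpha\ll\underline t_n$. The proposition does not concern the trace-based threshold which [BP05] mention for practical use.

One remedy is to replace the part of the grid below $\underline t_n$ by the single value zero. For the block $n$ put

$$a_j=\underline t_nq^j,\qquad z_j=x^n_{\alpha_n(a_j)}\quad(j=0,1,\dots),\qquad z_\infty=0.$$

Let $j^+$ be the largest $i\in\{0,1,\dots,\infty\}$ such that

$$\|z_i-z_j\|\le\frac{4\delta_n}{\sqrt{a_j}}\quad\text{for all }j<i .$$

A largest one exists because $z_i\to z_\infty$. Let $x^+$ be the sum of the elements $z_{j^+}$ over all blocks. The next proof is the standard balancing argument of [MP03] and [PS05].

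**Theorem 2.4**

*Let $x\in\mathcal A_\mu$, let $\|Q_n\xi\|\le\delta_n$ with $\delta_n>0$ for all $n$, and let $\sum_n\delta_n^2\le\delta^2$. Then*

$$\|x^+-x\|\le6\sqrt q\,\inf_{a>0}\Big(\Psi(a)+\frac\delta{\sqrt a}\Big).$$

*Proof.* Write $x=H^\mu v$ and $\varrho_n=\|S_nv\|$. By (6),

$$\|z_j-S_nx\|\le\varrho_n\Psi_n(a_j)+\delta_n/\sqrt{a_j}.$$

If $\varrho_n=0$, then $j^+=\infty$ and the block is recovered exactly.

Otherwise let $k$ be the largest index with $\varrho_n\Psi_n(a_k)\le\delta_n/\sqrt{a_k}$. It exists because $\Psi_n(a_0)=0$ and $\Psi_n$ is non-decreasing and unbounded. For $j\le k$ we have $\|z_j-S_nx\|\le2\delta_n/\sqrt{a_j}$. Hence $j^+\ge k$, and for every $a>0$,

$$\|z_{j^+}-S_nx\|\le\frac{6\sqrt q\,\delta_n}{\sqrt{a_{k+1}}}\le6\sqrt q\,\max\Big\{\frac{\delta_n}{\sqrt a},\ \varrho_n\Psi_n(a)\Big\}.$$

The first term of the maximum covers $a\le a_{k+1}$ and the second covers $a>a_{k+1}$. It remains to square and to sum over $n$. ∎

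**Remark**

All our upper bounds for bounded noise come from Lemma 2.1. Given the levels $\delta_n$, the estimate $x^+$ attains them up to the factor $6\sqrt q$, without knowing $\mu$ and with the blocks treated separately.

## 3 Arbitrary blocks and a priori parameters

Now the blocks need not commute with $H$. They may, for example, be the levels of an orthogonal wavelet basis. Then (1) no longer splits into independent equations, and one might hope that the coupling saves parameters.

Let $\Gamma_M$ be the smallest value of $\Gamma(\mathcal S)$ among spectral decompositions with $M+1$ blocks. We first show that a small bias forces a small penalty.

**Lemma 3.1**

*Let $R=(H+D)^{-1}B^*$ and assume $\|(I-RB)H^\mu\|\le\varepsilon$. If $x\in V_d$, $\|x\|=1$ and $u=RBx$, then*

$$\|x-u\|\le\varepsilon t_d^{-\mu},\qquad \langle Du,u\rangle\le\varepsilon t_d^{1-\mu}.$$

*Proof.* The first bound is immediate. The operator $F=H(I-RB)=H-H(H+D)^{-1}H$ is self-adjoint, and $Du=H(x-u)=Fx$. Hence

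$$\langle Du,u\rangle=\langle Fx,x\rangle-\langle H(x-u),x-u\rangle\le\langle Fx,x\rangle .$$

The self-adjoint operator

$$H^{(\mu-1)/2}FH^{(\mu-1)/2}=H^{(\mu+1)/2}\,(I-RB)H^\mu\,H^{-(\mu+1)/2}$$

is similar to $(I-RB)H^\mu$. Its norm equals its spectral radius and is therefore at most $\varepsilon$. This gives $\langle Fx,x\rangle\le\varepsilon\|H^{(1-\mu)/2}x\|^2\le\varepsilon t_d^{1-\mu}$. ∎

**Theorem 3.2**

*For every $B$, every $M\ge0$ and every $\mu>1$,*

$$\tfrac15\,\Gamma_M^\beta\le\inf_{\mathcal S}\Lambda^{\rm pr}_\mu(\mathcal S)\le2\,\Gamma_M^\beta ,$$

*where the infimum runs over all decompositions with $M+1$ blocks. A spectral decomposition satisfies the upper bound.*

*Proof.* The upper bound is Theorem 2.2. For the lower bound we may assume $\Gamma_M>1$, by (3).

Put $d_0=1$ and let $d_{j+1}$ be the first index with $t_{d_{j+1}}\le t_{d_j}/\Gamma_M$. This defines $d_0,\dots,d_{M+1}$. Indeed, if the procedure stopped earlier, it would give a partition into at most $M+1$ blocks with $\Gamma(\mathcal S)<\Gamma_M$. Write $\tau_j=t_{d_j}$.

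Take any $\mathcal S$ and any $C>\Lambda^{\rm pr}_\mu(\mathcal S)\ge1$. We claim that

$$\eta:=9^\mu C^{2\mu+1}\Gamma_M^{1-\mu}>\tfrac19 . \tag{8}$$

This implies the theorem, because $9^{(\mu+1)/(2\mu+1)}\le9^{2/3}<5$. Suppose that $\eta\le1/9$.

*Step 1: a chain of projections.* For $j=0,\dots,M$ use the noise level $\delta=(9C^2\tau_{j+1})^{\mu+1/2}$. There is a vector $\vec\alpha^{\,j}$ whose worst-case error is at most $C\delta^r$. Let $D_j$ and $R_j$ be the corresponding operators. Taking $x=0$ and $\xi=0$ in turn, we obtain

$$\|R_j\|\le\frac1{3\sqrt{\tau_{j+1}}},\qquad \|(I-R_jB)H^\mu\|\le9^\mu C^{2\mu+1}\tau_{j+1}^\mu . \tag{9}$$

Let $T_j$ be the sum of the blocks $S_n$ with $\alpha^j_n>\tau_{j+1}$, and put

$$W_i=\prod_{j=i}^M(I-T_j),\qquad W_{M+1}=I.$$

Each $W_i$ is a sum of blocks, and $W_0\le W_1\le\dots\le W_{M+1}$.

*Step 2: $W_i$ retains half of $V_{d_i}$.* Let $i\le j\le M$, let $x\in V_{d_i}$ be a unit vector, and put $u=R_jBx$. We have $\tau_{j+1}/\tau_i\le\Gamma_M^{-(j+1-i)}$ and $9^\mu C^{2\mu+1}\ge1$. So Lemma 3.1 and (9) give

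$$\|x-u\|\le\eta^{j+1-i},\qquad \|T_ju\|^2\le\frac{\langle D_ju,u\rangle}{\tau_{j+1}}\le\eta^{j+1-i}.$$

Thus $\|T_jx\|^2\le4\eta^{j+1-i}$. Summing over $j$ yields

$$\|W_ix\|^2\ge1-\frac{4\eta}{1-\eta}\ge\frac12 . \tag{10}$$

This also holds for $i=M+1$. In particular $W_0\ne0$.

*Step 3: the chain is strict.* Suppose that $W_i=W_{i+1}$ for some $i\le M$. Put $d=d_{i+1}$ and $\tau=t_d$. Choose a unit vector $x\in V_d$ such that $z=W_{i+1}x$ is orthogonal to $V_{d-1}$. This imposes only $d-1$ linear conditions. By (10), $z\neq0$ and

$$|\langle z,\varphi_d\rangle|\ge\langle z,x\rangle=\|z\|^2\ge\|z\|/\sqrt2 .$$

We have $\|Hz\|\le\tau\|z\|$. Since $z$ lies in the range of $W_i$, also $\|D_iz\|\le\tau\|z\|$. Now test the equation $(H+D_i)R_i\psi_d=\sqrt\tau\,\varphi_d$ with $z$. By (9),

$$\sqrt\tau\,|\langle z,\varphi_d\rangle|\le2\tau\|z\|\,\|R_i\|\le\tfrac23\sqrt\tau\,\|z\| .$$

This is impossible, since $2/3<1/\sqrt2$.

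Hence $0<W_0<\dots<W_{M+1}$, which requires $M+2$ blocks. This contradiction proves (8). ∎

## 4 Arbitrary blocks and arbitrary parameters

Theorem 3.2 uses the linearity of the method. An oracle can do more, since with coupled blocks it can tune the parameters so that bias cancels noise. We therefore need a single pair $(x,\xi)$ that defeats all $\vec\alpha$. Throughout this section we assume (4).

For $b>1/2$ we also consider white noise $\xi=\sigma\sum_i\zeta_i\psi_i$, with independent standard normal $\zeta_i$. Put

$$\nu=\frac12+\frac1{4b},\qquad \beta'=\frac{\nu(\mu-1)}{\mu+\nu},$$

$$e^{\rm w}_\mu(\mathcal S,\sigma)=\sup_{x\in\mathcal A_\mu}\mathbb E\inf_{\vec\alpha}\|x_{\vec\alpha}-x\|,\qquad \Lambda^{\rm w}_\mu(\mathcal S)=\sup_{\sigma>0}\frac{e^{\rm w}_\mu(\mathcal S,\sigma)}{\sigma^{\mu/(\mu+\nu)}} .$$

The denominator is the usual rate of spectral cut-off under white noise.

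The *share* of the block $S_n$ in $V_d$ is

$$p_n(d)=\frac1d\sum_{i=1}^d\|S_n\varphi_i\|^2,\qquad\text{so that}\qquad\sum_{n=0}^Mp_n(d)=1 .$$

Fix $c_0=4^{b+1}\gamma^2+32$. Let $c_1^2=24\,(1+\gamma^2/(2b-1))$ if $b>1/2$, and $c_1=1$ otherwise. We call a triple $(l,d,K)$ *critical* if, for some $n$ and some $p\in(0,1]$,

$$p_n(l)\ge p,\qquad p_n(d)\ge p,\qquad K=c_0p^{-2b-2},\qquad t_l\ge(c_1K)^2t_d .$$

In words, one block has a substantial share at two distant scales.

**Lemma 4.1**

*Let $(l,d,K)$ be critical, let $\mu>1$ and let $0<\delta\le Kt_l^{\mu-1}t_d^{3/2}$. Put $\varepsilon=\delta/(K\sqrt{t_d})$. Then*

$$e^{\rm or}_\mu(\mathcal S,\delta)\ge\varepsilon .$$

*If $b>1/2$, then also $e^{\rm w}_\mu(\mathcal S,\delta/\sqrt d)\ge\varepsilon/24$.*

*Proof. Step 1: the solution and a test space.* Put $\tau=t_d$. Choose $l'\le l$ with $\|S_n\varphi_{l'}\|^2\ge p$, and let $t=t_{l'}$ and $x=t^\mu\varphi_{l'}$. Then

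$$\varepsilon\le\tau t^{\mu-1}\le K^{-2}t^\mu\le\tfrac12\sqrt p\;t^\mu . \tag{11}$$

From (4) and $t_l/t_d\ge K^2$ we get $(d/l)^b\ge K/\gamma\ge(2/p)^b$. So $k=\lfloor pd/2\rfloor$ satisfies $l\le k<d$, and

$$t_{k+1}\le\gamma^2(2/p)^{2b}\tau . \tag{12}$$

Let $\Pi$ be the orthogonal projection onto $Z=\operatorname{range}(S_n)\cap V_k^\perp$. Since $S_n-\Pi$ is an orthogonal projection of rank at most $k$,

$$\sum_{i=1}^d\|\Pi\varphi_i\|^2\ge pd-k\ge\frac{pd}2 . \tag{13}$$

*Step 2: noise that defeats all parameters.* Let $\xi_i=\langle\xi,\psi_i\rangle$ and $N^2=\sum_it_i\xi_i^2/(t_i+\tau)$. We claim that the conditions

$$N\le c_1\delta,\qquad \|\Pi B^*\xi\|\ge\tfrac12\delta\sqrt{p\tau} \tag{14}$$

imply $\|x_{\vec\alpha}-x\|>\varepsilon$ for every $\vec\alpha$.

Suppose instead that $h=x_{\vec\alpha}-x$ has norm at most $\varepsilon$. Equation (1) reads

$$Dx_{\vec\alpha}=B^*\xi-Hh . \tag{15}$$

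We have $N\le c_1K\sqrt\tau\,\varepsilon\le\sqrt t\,\varepsilon$ and $|\xi_{l'}|\le\sqrt2N$. Completing the square in each coordinate gives

$$\langle B^*\xi,h\rangle-\langle Hh,h\rangle\le\tau\|h\|^2+N^2/4 .$$

Testing (15) with $x_{\vec\alpha}=x+h$ and using (11), we find

$$\alpha_n\|S_nx_{\vec\alpha}\|^2\le\sqrt2\,t^{\mu+1/2}N+t^{\mu+1}\varepsilon+\tau\varepsilon^2+\frac{N^2}4\le4t^{\mu+1}\varepsilon\le4\tau t^{2\mu}.$$

By (11) also $\|S_nx_{\vec\alpha}\|\ge\frac12\sqrt p\,t^\mu$. Hence $\alpha_n\le16\tau/p$.

Next test (15) with $z\in Z$. Since $Dz=\alpha_nz$ and $z\perp x$, the other parameters drop out:

$$\langle B^*\xi,z\rangle=\langle h,(H+\alpha_n)z\rangle\le(t_{k+1}+\alpha_n)\,\varepsilon\|z\| .$$

Combining this with (12) and (14), and dividing by $\tau\varepsilon$, we obtain

$$\tfrac12K\sqrt p\le\gamma^24^bp^{-2b}+16/p .$$

The left side equals $(2\gamma^24^b+16)p^{-2b-3/2}$, which is larger than the right side. This proves the claim.

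*Step 3: existence of such noise.* By (13) there is $i\le d$ with $\|\Pi\varphi_i\|^2\ge p/2$. Then $\xi=\pm\delta\psi_i$ satisfies (14), which proves the first assertion.

Now let $b>1/2$ and let $\xi$ be white noise with $\sigma=\delta/\sqrt d$. Then

$$\mathbb EN^2\le\sigma^2\Big(d+\sum_{i>d}\frac{t_i}{t_d}\Big)\le\delta^2\Big(1+\frac{\gamma^2}{2b-1}\Big).$$

So the first condition in (14) fails with probability at most $1/24$.

The non-negative Gaussian quadratic form $X=\|\Pi B^*\xi\|^2$ satisfies $\mathbb EX^2\le3(\mathbb EX)^2$, and $\mathbb EX\ge\delta^2p\tau/2$ by (13). The Paley–Zygmund inequality gives $\mathbb P\{X\ge\mathbb EX/2\}\ge1/12$. Thus (14) holds with probability at least $1/24$. ∎

The pigeonhole principle gives a block with share $1/(M+1)$ at two out of any $M+2$ scales. For constants that do not depend on $M$ we need a refinement.

**Lemma 4.2**

*Let $(p_{jn})$, $0\le j\le M+1$, $0\le n\le M$, be a non-negative matrix with row sums $1$. Then there are $n$ and $i<j$ with $\min\{p_{in},p_{jn}\}\ge5^{-(j-i)}$.*

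*Proof.* Suppose not. Let $j(n)$ be a row in which column $n$ is maximal. Then $p_{jn}<5^{-|j-j(n)|}$ for $j\ne j(n)$.

Let $J$ be the set of rows which are not of the form $j(n)$. It is not empty. For each row $j\notin J$ mark one column with $j(n)=j$. Exactly $|J|-1$ columns remain unmarked.

The marked columns together contribute at most $2\sum_{g\ge1}5^{-g}=\frac12$ to each row of $J$. Each unmarked column contributes at most $\frac12$ to all rows of $J$ together. So $|J|\le\frac12|J|+\frac12(|J|-1)$, which is false. ∎

**Lemma 4.3**

*Put $c_2=5^{2b+2}c_0c_1$. Let $1\le m'\le m$, $0<\theta\le1$ and $G=(m')^{2b/(M+1)}$. If $G^\theta\ge c_2^3$, then every decomposition with $M+1$ blocks has a critical triple with $d\le m'$ and*

$$K^{-1}(t_l/t_d)^\theta\ge G^\theta/c_2^2 .$$

*Proof.* Apply Lemma 4.2 to $p_{jn}=p_n(d_j)$, where $d_j=\lfloor(m')^{j/(M+1)}\rfloor$. Put $l=d_i$, $d=d_j$, $g=j-i$, $p=5^{-g}$ and $K=c_0p^{-2b-2}$. Then

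$$c_1K\le c_2^g,\qquad t_l/t_d\ge\gamma^{-2}4^{-b}G^g\ge(G/c_2)^g\ge c_2^{2g}.$$

So the triple is critical, and $K^{-1}(t_l/t_d)^\theta\ge(G^\theta/c_2^2)^g\ge G^\theta/c_2^2$. ∎

We can now treat blocks that do not depend on the noise level. Up to constants, $M+1$ parameters take the $(M+1)$-th root of the one-parameter loss.

**Theorem 4.4**

*Assume (4) and let $\mu>1$. There is $c=c(b,\gamma)>0$ such that, for all $m$ and $M$,*

$$c\,m^{\frac{2b\beta}{M+1}}\le\inf_{\mathcal S}\Lambda^{\rm or}_\mu(\mathcal S)\le\inf_{\mathcal S}\Lambda^{\rm pr}_\mu(\mathcal S)\le2\gamma\,m^{\frac{2b\beta}{M+1}} .$$

*If $b>1/2$, then moreover*

$$\inf_{\mathcal S}\Lambda^{\rm w}_\mu(\mathcal S)\asymp m^{\frac{2b\beta'}{M+1}},$$

*with constants depending only on $b,\gamma,\mu$. The infima run over all decompositions with $M+1$ blocks.*

*Proof.* Let $G=m^{2b/(M+1)}$.

*Upper bounds.* Cut the index set after the points $\lfloor m^{n/(M+1)}\rfloor$, $n=1,\dots,M$. Then $\Gamma=\Gamma(\mathcal S)\le\gamma^2G$, and Theorem 2.2 gives the first upper bound.

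For white noise use the choice (5). By (6) its variance is at most

$$\frac{\sigma^2}a\sum_i\min\Big\{1,\frac{t_i}a\Big\}\le\frac{\sigma^2}a\int_0^\infty\min\Big\{1,\frac{\gamma u^{-2b}}a\Big\}\,du=c_3^2\sigma^2a^{-2\nu},$$

where $c_3=c_3(b,\gamma)$. Hence $e^{\rm w}_\mu\le\Gamma^{\mu-1}a^\mu+c_3\sigma a^{-\nu}$. Choosing $a^{\mu+\nu}=\sigma\Gamma^{1-\mu}$ gives $\Lambda^{\rm w}_\mu\le(1+c_3)\Gamma^{\beta'}$.

*Lower bound for bounded noise.* If $G^\beta<c_2^3$, use (3). Otherwise apply Lemma 4.3 with $m'=m$ and $\theta=\beta$, and then Lemma 4.1 with $\delta=Kt_l^{\mu-1}t_d^{3/2}$. Here $\varepsilon=t_l^{\mu-1}t_d$, so

$$\Lambda^{\rm or}_\mu\ge\varepsilon\delta^{-r}=K^{-r}(t_l/t_d)^\beta\ge G^\beta/c_2^2 .$$

*Lower bound for white noise.* If $G^{\beta'}\ge c_2^3$, proceed in the same way with $\theta=\beta'<1$. By (4), $\sigma=\delta/\sqrt d\le\gamma K\varepsilon t_d^\nu$. Therefore

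$$\Lambda^{\rm w}_\mu\ge\frac{\varepsilon}{24}\,\sigma^{-\mu/(\mu+\nu)}\ge\frac{(t_l/t_d)^{\beta'}}{24\gamma K}\ge\frac{G^{\beta'}}{24\gamma c_2^2}.$$

In the remaining case it suffices to bound $\Lambda^{\rm w}_\mu$ below by a constant. Take $\sigma=1$ and $x=\varphi_1$. The event

$$-3\le\zeta_1\le-2,\qquad \sum_{i\ge2}t_i\zeta_i^2\le2\operatorname{tr}H$$

has probability at least an absolute constant. By (1) we always have $\langle B^*y,x_{\vec\alpha}\rangle\ge0$. So on this event, for every $\vec\alpha$,

$$1\le\langle B^*y,x_{\vec\alpha}-x\rangle\le(4+2\operatorname{tr}H)^{1/2}\|x_{\vec\alpha}-x\| .$$

Finally $\operatorname{tr}H\le\gamma\sum_{i\ge1}i^{-2b}<\infty$. ∎

In practice the noise level may be known before the blocks are designed. The following theorem shows exactly what this knowledge is worth. Recall that $\kappa_0=1$, $\kappa_{n+1}=\kappa_n+1/\kappa_n$ and $\ell_M=1/(3\kappa_M^2)$. From $\kappa_{n+1}^2=\kappa_n^2+2+\kappa_n^{-2}$ we get $\ell_M\le1/(6M+3)$ and $\ell_M\sim1/(6M)$.

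**Theorem 4.5**

*Assume (4). Let $0<\delta<1$ and let the discretization be so fine that $t_m\le\delta^{2/3}$. Then*

$$c_M\,\delta^{-\ell_M}\le\inf_{\mathcal S}\mathcal L^{\rm or}(\mathcal S,\delta)\le\inf_{\mathcal S}\mathcal L^{\rm pr}(\mathcal S,\delta)\le2\,\delta^{-\ell_M}, \tag{16}$$

*where the infima run over all decompositions with $M+1$ blocks and $c_M>0$ depends only on $b,\gamma,M$. Moreover, with $c=c(b,\gamma)>0$,*

$$\inf_{\mathcal S}\mathcal L^{\rm or}(\mathcal S,\delta)\ge c\,\delta^{-\frac1{12(M+1)}} . \tag{17}$$

*In particular, the optimal loss stays bounded as $\delta\to0$ if and only if $M+1$ is at least a constant multiple of $\log(1/\delta)$.*

*Proof.* Put $L=3\ell_M=\kappa_M^{-2}$ and

$$u_j=1+L-\sqrt L\,\kappa_{M+1-j},\qquad j=0,\dots,M+1 .$$

Then $0=u_0<u_1<\dots<u_{M+1}\le1$ and $u_1=L$. For $M\ge1$ we have $u_{M+1}<1$. The recursion for $\kappa_n$ gives

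$$(u_j-u_{j-1})(1-u_j+L)=L . \tag{18}$$

We parametrize the smoothness by $w=3/(2\mu+1)\in(0,1)$. Then

$$r(\mu)=1-\frac w3,\qquad \frac23(\mu-1)=\frac{1-w}w .$$

*Step 1: the upper bound.* Take the spectral blocks

$$I_n=\{i:\delta^{2u_{n+1}/3}<t_i\le\delta^{2u_n/3}\}\quad(n<M),\qquad I_M=\{i:t_i\le\delta^{2u_M/3}\}.$$

Given $\mu$, use (5) with $a=\delta^{2(w+L)/3}$. Then $\delta/\sqrt a=\delta^{r-\ell_M}$.

Put $\kappa=(1-w)/\sqrt L$ and consider a block with $\alpha_n(a)\ne0$. We claim that $\kappa+1/\kappa\ge\kappa_{M+1-n}$. For $n=M$ this holds because $\kappa_1=2$. For $n<M$ we have $u_{n+1}>w+L$, that is $\kappa>\kappa_{M-n}\ge1$, and the claim follows by monotonicity. Consequently

$$u_n\ge1+L-\sqrt L\Big(\kappa+\frac1\kappa\Big)=\frac{w(1-w-L)}{1-w},$$

and so

$$\Psi_n(a)\le a\,\delta^{u_n(1-w)/w}\le a\,\delta^{1-w-L}=\delta^{r-\ell_M}.$$

Lemma 2.1 now gives the upper bound in (16).

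*Step 2: the loss caused by a critical triple.* Let $\mathcal S$ be arbitrary and write $\mathcal L=\mathcal L^{\rm or}(\mathcal S,\delta)$. Taking $x=\delta\varphi_1$, $\xi=-Bx$ and $\mu\to\infty$ shows that $\mathcal L\ge1$.

Suppose that $(l,d,K)$ is critical, with $t_l\ge\delta^{2u/3}$ and $t_d\ge\delta^{2v/3}$. Here either $0<u<v<1$, or $0=u<v\le1$. Put $w=u/(1-v+u)$ in the first case and $w=0$ in the second. Then

$$\mathcal L\ge K^{-1}t_d^{-1/2}\delta^{w/3}. \tag{19}$$

Indeed, in the first case the exponent $\mu$ belonging to $w$ satisfies $t_l^{\mu-1}t_d^{3/2}\ge\delta^{1-v}\delta^v=\delta$, so Lemma 4.1 applies. In the second case the lemma applies for every $\mu$, and we let $\mu\to\infty$. Note also that for $v<1$,

$$v-w=\frac{(v-u)(1-v)}{1-v+u}. \tag{20}$$

*Step 3: the lower bound in (16).* Let $d_j$ be the largest index with $t_{d_j}\ge\delta^{2u_j/3}$, for $j=0,\dots,M+1$. By (4) and $t_m\le\delta^{2/3}$,

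$$t_{d_j}\le\gamma^24^b\delta^{2u_j/3}. \tag{21}$$

For each $j$ some block has $p_n(d_j)\ge p:=1/(M+1)$. The same block must occur for two values $i<j$. Put $K=c_0p^{-2b-2}$. By (21), the triple $(d_i,d_j,K)$ is critical once $\delta$ is below a threshold depending only on $b,\gamma,M$.

Apply (19) with $u=u_{j-1}$ and $v=u_j$. Then $v-w=L$. For $j=1$ this is the identity $u_1=L$, and for $j\ge2$ it follows from (18) and (20). With (21) we obtain

$$\mathcal L\ge(2^b\gamma K)^{-1}\delta^{-L/3}.$$

For $\delta$ above the threshold the bound $\mathcal L\ge1$ suffices.

*Step 4: proof of (17).* Let $m'$ be the largest index with $t_{m'}\ge\delta^{1/3}$. Then $m'<m$, and (4) gives

$$G=(m')^{2b/(M+1)}\ge4^{-b}\gamma^{-1}\delta^{-1/(3(M+1))}.$$

It is therefore enough to show $\mathcal L\ge G^{1/4}/c_2^3$. Since $\mathcal L\ge1$, we may assume $G^{1/4}\ge c_2^3$.

Lemma 4.3 with $\theta=1/4$ gives a critical triple. Write $t_l=\delta^{2u/3}$ and $t_d=\delta^{2v/3}$, so that $0\le u<v\le1/2$. By (20), $v-w\ge(v-u)/2$. Hence (19) yields

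$$\mathcal L\ge K^{-1}\delta^{-(v-u)/6}=K^{-1}(t_l/t_d)^{1/4}\ge G^{1/4}/c_2^2 .$$

The last assertion of the theorem follows from (16), (17) and $\ell_M\le1/(6M+3)$. ∎

**Remark**

In Theorem 2.2 and Lemma 4.1 the unfavourable noise is $\pm\delta\psi_i$, and both signs work. With a random sign it has mean zero and a covariance of trace $\delta^2$, as in the model of [BP05]. The lower bounds then hold with probability one, even if this covariance is known exactly.

## 5 Examples

We apply the results to the two problems that appear in [BP05].

- Their test problem has $s_k=k^{-4.5}$ and blocks ending at the indices $3,7,15,\dots$. Then $\Gamma(\mathcal S)\le3^9$, however large $m$ is. By Theorem 2.4 the estimate $x^+$ attains (2) for every $\mu>1$, with a constant independent of $m$ and $\mu$. The rule (7) saturates on the same blocks. With only three blocks and $\mu=2$, Theorem 4.4 shows that the best possible constant in (2) has the order $m^{3/5}$.

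- A model of downward continuation has the singular values $h^k$, $0<h<1$, with multiplicity $2k+1$, for $k=0,\dots,N$. Here $\Gamma_M=h^{-2\lfloor N/(M+1)\rfloor}$. A bounded constant in (2) for one exponent $\mu>1$ therefore needs an order of $N\asymp\sqrt m$ blocks, and dyadic splitting is not enough. This holds for spectral blocks with any parameter choice, and for arbitrary blocks with an a priori choice.

### 5.1 Discussion

The results lead to the following conclusions.

- The special situations anticipated in [BP05] can be identified. With suitable parameters, spectral blocks attain (2) uniformly in $m$ for one $\mu>1$ if and only if their condition numbers stay bounded. They then attain it for all $\mu>1$.

- Under (4), and for fine discretizations, no fixed number of parameters removes the saturation. Neither a different orthogonal decomposition nor a better parameter choice improves the exponents in Theorems 4.4 and 4.5.

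- The restrictions on the scheme are necessary. Two blocks chosen with knowledge of both $\mu$ and $\delta$ reproduce spectral cut-off. A single penalty that is not a projection can also raise the qualification, as in Hilbert scales [Nat84].

One case is not settled here. We do not know whether Theorem 3.2 remains true for a posteriori parameters when the blocks are not spectral and the singular values do not satisfy (4).
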